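# PAC-Learning a Pruned Decision Tree: The Optimal Sample Size and a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

Kim [1993] asked how many random examples are needed to learn a decision tree that is pruned to rank $r$. For the uniform distribution on $n$ variables he gave a sample size exponential in $n$. We determine the best achievable excess error, up to a constant factor, for every distribution whose conditional probabilities are bounded away from zero. For the uniform distribution, small $\varepsilon$ and large $n$, the optimal sample size is $\Theta((3+2\sqrt2)^r\varepsilon^{-2}\ln n)$. Under the same distributions we learn a target of rank $k$, as a tree of rank $k$, in time $n^{0.791k+O(1)}(2^k/\varepsilon)^{O(k)}$. The algorithm of Ehrenfeucht and Haussler has exponent $2k$, and enumerating all terms of width $k$ has exponent $k$.

## I. Introduction

A decision tree is usually learned in two stages. A large tree is fitted to the data, and it is then pruned until it is concise. Kim [1993] studied this process in the PAC model, with rank as the measure of conciseness. His method builds a consistent tree by the algorithm of Ehrenfeucht and Haussler [1989] and prunes it to rank $r$. His main result (Theorem VI.2 there) gives, for the uniform distribution, the sample size

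$$\frac{2}{\varepsilon^2(1-2\mu_{n,r})^2}\Big\{(en/r)^r\ln(8n)+\ln(2/\delta)\Big\},\qquad\text{where }(1-2\mu_{n,r})^{-2}\ge 4^{n-r}/n^2 .$$

For a target of rank $k$, the time bound is the sample size times $(n+1)^{2k}$. Other distributions were left as an open problem.

We improve both the sample size and the time. We allow any *$p$-smooth* distribution, in which each variable takes each value with probability at least $p$ given all the other variables.

1. **Sample size.** For an arbitrary target,
$$O\!\left(\frac{\lambda^{2r}\ln n+\ln(1/\delta)}{\varepsilon^2}\right),\qquad \lambda=\frac{1+\sqrt{1-p}}{\sqrt p},$$
examples suffice to find a tree of rank at most $r$ whose error is within $\varepsilon$ of the best such tree. The first term cannot be improved. More precisely, for each individual $p$-smooth distribution we prove upper and lower bounds on the excess error that agree up to a factor depending only on $p$ (Theorem VI.0).

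2. **Time.** A target of rank $k$ can be learned as a tree of rank at most $k$, and then pruned, in time $n^{0.791k+O(1)}(2^k/\varepsilon)^{O(k)}$. The number of examples is logarithmic in $n$ (Theorem VII.4).

Section II gives the model and reviews earlier work. Section III gives notation and basic estimates. Section IV presents the pruning algorithm, and Section V bounds the errors that pruning incurs. Section VI determines the sample size, and Section VII gives the faster algorithm. Section VIII concludes.

## II. PAC Learning of Trees of Bounded Rank

We use the model of Valiant [1984]. The target is a function $f:\{0,1\}^n\to\{-1,1\}$, with $n\ge3$. The learner receives $m$ independent examples $(x,f(x))$, with $x$ drawn from a distribution $D$. A hypothesis $h$ has error $e(h)=\Pr\{h(x)\ne f(x)\}$ and training error $\hat e(h)$. Let $\mathrm{opt}_r$ be the least error of a tree of rank at most $r$. Given $0<\varepsilon,\delta<1$, the goal is a tree $h$ of rank at most $r$ with

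$$\Pr\{e(h)>\mathrm{opt}_r+\varepsilon\}\le\delta .$$

The term $\mathrm{opt}_r$ is absent from Kim's statement, but it cannot be omitted. If $f$ is the parity of two variables and $D$ is uniform, every tree of rank at most 1 has a leaf at level at most 1, and so has error at least $1/4$. We therefore work with the corrected goal. It coincides with Kim's when the target has rank at most $r$.

**Earlier sample sizes.** Trees of rank at most $r$ have VC dimension $\sum_{i\le r}\binom ni$ [Simon, 1991]. For fixed $r$, order $n^r$ examples are thus needed if $D$ is unrestricted, and neither of our bounds can hold for all $D$.

For uniform $D$, Feldman, Kothari and Vondrák [2013] showed that such a tree can be cut at height $O(r+\log(1/\varepsilon))$. Counting the cut trees gives a sample size of order $\varepsilon^{-2}\log^r(1/\varepsilon)\ln n$ for fixed $r$.

The closest work to our upper bound is that of Mansour and McAllester [2000] and Scott and Nowak [2006], whose bounds weight the parts of a tree by their probabilities. We borrow that idea. Their bounds also charge each part for the path leading to it, which here would cost a further factor of order $r$. We know of no earlier matching bounds for rank.

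**Earlier running times.** The algorithm of Ehrenfeucht and Haussler is still the reference point for learning trees from random examples [Vardi, 2026]. A tree of rank $k$ is also a decision list of terms of width $k$ [Blum, 1992]. It can therefore be learned as a list by examining all such terms [Rivest, 1987], which takes order $n^k$ steps or more.

Under the uniform distribution, exponents below $k$ are known for functions of only $k$ variables [Mossel, O'Donnell and Servedio, 2004; Valiant, 2015]. A tree of rank $k$ may depend on all $n$ variables. Cutting it at a fixed height does not help, since a height of about $2k$ or more can be needed. We know of no earlier algorithm for rank $k$ with exponent below $k$, even for uniform $D$. Much faster algorithms exist when membership queries are allowed [Blanc et al., 2022], but we use random examples only.

## III. Binary Decision Trees

### 1. Definitions

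**Definition III.0** *(Trees and rank)*: A decision tree has variables at its internal nodes and labels $\pm1$ at its leaves. No variable occurs twice on a path, and the root has level 0. We identify a tree with the function it computes.

A leaf has rank 0. A tree whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and rank $r_0+1$ otherwise. The rank of a function is the least rank of a tree computing it. A *pruning* of a tree is obtained by replacing some subtrees by leaves.

A tree that is not a leaf has rank at most $j$ exactly when one subtree has rank at most $j-1$ and the other has rank at most $j$. Neither pruning nor fixing a variable increases the rank.

A *term* $\rho$ is a conjunction of $|\rho|$ literals on distinct variables. We identify it with its indicator function and write conjunction as a product. The restriction of $f$ by $\rho$ is $f|\rho$. A node $v$ is identified with the term of its path, and its *mass* $D(v)$ is the probability of reaching it.

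**Definition III.1** *(Smooth distributions; see [Awasthi, Feldman and Kanade, 2013])*: Let $0<p\le1/2$ and $q=1-p$. The distribution $D$ is *$p$-smooth* if each variable takes each value with probability at least $p$, given any values of the other variables.

The case $p=1/2$ is the uniform distribution. Conditioning on a term leaves a $p$-smooth distribution on the remaining variables. If $G\ge0$ does not depend on the variables of a term $\sigma$, then adding one literal at a time gives

$$p^{|\sigma|}\,E[G]\le E[\sigma G]\le q^{|\sigma|}\,E[G].\tag{1}$$

Unless stated otherwise, $D$ is $p$-smooth. The letters $c,C$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $p$.

**Definition III.2** *(Spread)*: Let $t>1$. A node is *heavy* if its mass exceeds $1/t$, and *light* otherwise. The *spread* of $D$ is

$$\Gamma_r(t)=\max_Q\sum_{\text{leaves }u\text{ of }Q}\sqrt{D(u)},$$

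where $Q$ ranges over trees of rank at most $r$ whose internal nodes are all heavy. Note that $\Gamma_r(t)\ge1$.

### 2. Height and spread

The next lemma adapts the truncation theorem of Feldman, Kothari and Vondrák [2013] to smooth distributions.

**Lemma III.3:** Let $0<\mu<1$ and $d(k,\mu)=\lceil(2/p)\ln(2^k/\mu)\rceil$. In a tree of rank at most $k$, level $d(k,\mu)$ is reached with probability at most $\mu$.

*Proof:* Let $Y_d=2^j$ if the input reaches a node at level $d$ whose subtree has rank $j$, and let $Y_d=0$ if it stops earlier. No step raises the rank, and each step lowers it with probability at least $p$. Hence $E[Y_{d+1}]\le(1-p/2)E[Y_d]$. So $\Pr\{Y_d\ge1\}\le2^k\exp(-pd/2)$. ■

**Lemma III.4:** Let $\lambda=(1+\sqrt q)/\sqrt p=\sqrt p/(1-\sqrt q)$.

a) $\Gamma_r(t)\le\lambda^r$.

b) Let the variables be independent, each equal to 1 with probability $p$, and let $H=\lceil4r/p\rceil$. If $n\ge H$ and $t\ge p^{-H}$, then $\Gamma_r(t)\ge\lambda^r/2$.

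*Proof:* a) We show by induction on the height that $\sum_u\sqrt{D(u)}\le\lambda^r$ for every tree of rank at most $r$ and every $p$-smooth $D$. This is clear for a leaf. Otherwise the root leads, with some probability $a\ge p$, to a subtree of rank at most $r-1$. The sum is then at most $\sqrt a\,\lambda^{r-1}+\sqrt{1-a}\,\lambda^r$. This is at most $\lambda^r$, because $\sqrt a/(1-\sqrt{1-a})=(1+\sqrt{1-a})/\sqrt a\le\lambda$.

b) Take the tree that reads $x_1,x_2,\dots$ until it has seen $r$ ones or $H$ variables. It has rank at most $r$, and its internal nodes are heavy. The leaves with $r$ ones contribute

$$\sum_{l=r}^H\binom{l-1}{r-1}p^{r/2}q^{(l-r)/2}=\lambda^r\Pr\{L\le H\},$$

where $L$ is the time of the $r$th success in independent trials with success probability $1-\sqrt q\ge p/2$. Since $E[L]\le2r/p$, Markov's inequality gives the claim. ■

## IV. Pruning a Decision Tree to a Desired Rank

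Kim's procedure decides from the shape of the tree which subtree is to lose rank. We decide from the sample, using dynamic programming as in Mehta and Raghavan [2002]. The procedure is given a set $A(\rho)$ of variables that may be tested at each term $\rho$.

**Procedure Prune$(\rho,j)$**

Input: A term $\rho$ and an integer $j\ge0$. The sample and the sets $A(\cdot)$ are fixed.

Output: A tree of rank at most $j$.

1. Take the two leaves as candidates.
2. If $j\ge1$, add one candidate for each literal $\ell$ on a variable of $A(\rho)$. It tests $\ell$ and has subtrees Prune$(\rho\ell,j-1)$ and Prune$(\rho\bar\ell,j)$.
3. Return a candidate with the fewest mistakes on the examples satisfying $\rho$, and store it for later calls.

**Lemma IV.0:** Prune$(\emptyset,r)$ minimizes the training error over all trees of rank at most $r$ that respect the sets $A(\cdot)$. In particular, it can find

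a) the best pruning of rank at most $r$ of a given tree $Q$, in time polynomial in $m$, $n$ and the size of $Q$;

b) the best tree of rank at most $r$ and height at most $d$ on a set $J$ of variables, in time $m\,n^{O(1)}(2|J|+1)^d$.

*Proof:* The mistakes of a tree are the sum of those of its two subtrees. Optimality follows by induction from the characterization of rank after Definition III.0. For (a), let $A(\rho)$ consist of the variable that $Q$ tests at $\rho$, if there is one. For (b), let $A(\rho)$ be the unfixed variables of $J$ when $|\rho|<d$, and empty otherwise. Then at most $(2|J|+1)^d$ terms occur. ■

## V. Determining the Pruning Error

### 1. The error due to lowering the rank

Put $\eta_{k,r}=0$ for $k\le r$, put $\eta_{k,0}=1/2$ for $k\ge1$, and let

$$\eta_{k,r}=q\,\eta_{k,r-1}+p\,\eta_{k-1,r}\qquad(k>r\ge1).$$

For $p=1/2$ this is Kim's recurrence. Its solution for $k\ge r\ge1$ is then $\frac12-\Pr\{\mathrm{Bin}(k+r-1,\frac12)\ge k\}$, as Pascal's rule and the boundary values show.

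**Lemma V.0:** Every tree $Q$ of rank at most $k$ has a pruning $P$ of rank at most $r$ with $\Pr\{P\ne Q\}\le\eta_{k,r}$.

*Proof:* We first show by induction on $k+r$ that $\eta_{k-1,r}\le\eta_{k,r}\le\eta_{k,r-1}$ for $k,r\ge1$. This is clear if $k\le r$. Otherwise the induction hypothesis and the boundary values give $\eta_{k-1,r}\le\eta_{k-1,r-1}\le\eta_{k,r-1}$, and $\eta_{k,r}$ is a weighted average of the outer two.

Now use induction on the height of $Q$. If $k\le r$ or $Q$ is a leaf, keep $Q$. If $r=0$, take the more probable value of $Q$. Otherwise one subtree has rank at most $k-1$ and is entered with probability $a\ge p$. Prune it to rank $r$, and prune the other subtree to rank $r-1$. The disagreement is at most $a\,\eta_{k-1,r}+(1-a)\,\eta_{k,r-1}\le\eta_{k,r}$. ■

### 2. The error due to sampling

The next lemma holds for every distribution and every tree. Only heavy nodes enter the bound, and their levels play no part. The proof is a chaining argument over the masses of the nodes.

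**Lemma V.1:** Let $D$ and $f$ be arbitrary, and let $t=m/\ln n>1$. For a tree $Q$, let $\Sigma(Q)=1+\sum_v\sqrt{D(v)}$, where $v$ runs over the heavy internal nodes. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, every tree $Q$ satisfies

$$|\hat e(Q)-e(Q)|\le C_0\frac{\Sigma(Q)}{\sqrt t}+\sqrt{\frac{\ln(2/\delta)}{m}} .$$

*Proof:* The constants in this proof are absolute. Let $\Delta(g)$ be the absolute difference between the sample mean and the expectation of $g$. Then $|\hat e(Q)-e(Q)|=\Delta(fQ)/2$.

Consider trees $g$ with leaf values in $\{-1,0,1\}$ and at most $b$ internal nodes. Listing the nodes in preorder shows that there are at most $(n+4)^{2b+1}$ of them. By Bernstein's inequality and a union bound, with probability at least $1/2$ we have, for all $b\ge0$ and all such $g$,

$$\Delta(g),\ \Delta(fg)\ \le\ C\left(\sqrt{\frac{(b+1)E[g^2]}{t}}+\frac{b+1}{t}\right).\tag{2}$$

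Assume (2). We claim that $\Delta(fQ)=O(\Sigma(Q)/\sqrt t)$ for every $Q$. For a leaf this is (2) with $b=0$, so suppose the root of $Q$ is internal.

For $0\le j<\log_2t$, let $H_j$ be the set of heavy internal nodes of mass greater than $2^{-j-1}$. Let $b_j=|H_j|\ge1$, and put $H_{-1}=\emptyset$. Each $H_j$ is closed under taking ancestors, and the last one contains all heavy internal nodes.

Let $g_j$ agree with $Q$ on the leaves whose parents lie in $H_j\setminus H_{j-1}$, and let it vanish elsewhere. Then $g_j$ is computed by a tree whose internal nodes are $H_j$. The parents in question have mass at most $2^{-j}$, so $E[g_j^2]\le b_j2^{-j}$. Since $2^j<t$, (2) gives $\Delta(fg_j)=O(b_j2^{-j/2}/\sqrt t)$. Moreover,

$$\sum_jb_j2^{-j/2}\le\sum_{v}\ \sum_{j:\,2^{-j}<2D(v)}2^{-j/2}\le5\sum_{v}\sqrt{D(v)},$$

where $v$ runs over the heavy internal nodes.

It remains to treat $Q-\sum_jg_j$. Its absolute value is the indicator $g$ of reaching a light internal node. If $Q$ has $b$ heavy internal nodes, then $g$ is computed by a tree with $b$ internal nodes, and $E[g]\le(b+1)/t$. By (2), the sample mean of $g$ is also $O((b+1)/t)$. Finally $(b+1)/t\le\Sigma(Q)/\sqrt t$, since each heavy node has $\sqrt{D(v)}>1/\sqrt t$. This proves the claim.

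For a suitable $C_0$, the variable $Z=\max_Q\big(|\hat e(Q)-e(Q)|-C_0\Sigma(Q)/\sqrt t\big)$ therefore satisfies $\Pr\{Z\le0\}\ge1/2$. Changing one example changes $Z$ by at most $1/m$. McDiarmid's inequality gives first $E[Z]\le\sqrt{\ln2/(2m)}$, and then $Z\le E[Z]+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$. The two square roots sum to at most $\sqrt{\ln(2/\delta)/m}$. ■

## VI. Sample Size Required for PAC Identification

Our main result is that the best possible excess error is of order $\Gamma_r(t)/\sqrt t$. The algorithm that attains it does not know $D$. The lower bound applies even to learners that know $D$ and may output any Boolean function.

**Theorem VI.0:** Let $D$ be any $p$-smooth distribution, let $r\ge1$, and let $t=m/\ln n>1$.

a) Let $f$ be any target and let $0<\mu<1$. Let $h$ be the tree found by Lemma IV.0(b), using all variables and $d=d(r,\mu)$. With probability at least $1-\delta$,
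$$e(h)\le\mathrm{opt}_r+C\,\frac{\Gamma_r(t)}{\sqrt t}+2\sqrt{\frac{\ln(2/\delta)}m}+\mu .$$
For fixed $\delta$ and $\mu=t^{-1/2}$, the excess error is $O(\Gamma_r(t)/\sqrt t)$.

b) Let $n\ge C$ and $m\le q^{-n/2}$. For every learner using $m$ examples there is a target $f$ on which, with probability at least $1/4$, its output $h$ satisfies
$$e(h)\ge\mathrm{opt}_r+c\,\frac{\Gamma_r(t)}{\sqrt t}.$$

*Proof:* a) Let $Q$ have rank at most $r$, and let $Q'$ be obtained by pruning it at its topmost light nodes. At an internal node $v$ with children $v_0,v_1$, smoothness gives
$$\sqrt{D(v_0)}+\sqrt{D(v_1)}-\sqrt{D(v)}\ge(\sqrt p+\sqrt q-1)\sqrt{D(v)}.$$
Summed over the internal nodes of $Q'$, the left side telescopes to at most $\Gamma_r(t)-1$. Hence $\Sigma(Q)\le\Gamma_r(t)/(\sqrt p+\sqrt q-1)$.

By Lemma III.3, an optimal tree cut at level $d$ has error at most $\mathrm{opt}_r+\mu$. Its training error is at least that of $h$. Apply Lemma V.1 to both trees.

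b) We hide an independent choice of variable in each cell of a partition, and apply Fano's inequality to each cell (for this method see [Tsybakov, 2009]).

*Step 1: The cells.* Take a tree attaining $\Gamma_r(t)$. Its *cells* are the topmost nodes whose subtrees have rank at most 1. They partition the instance space. A subtree of rank at most 1 has at most two leaves on each level. By (1), the leaves below a cell $u$ thus contribute at most $2\sqrt{D(u)}/(1-\sqrt q)$ to $\Gamma_r(t)$. Therefore
$$\sum_u\sqrt{D(u)}\ge c\,\Gamma_r(t).$$

A cell is the root or a child of a heavy node, so $D(u)\ge p/t$. A heavy node has mass greater than $1/m\ge q^{n/2}$, so its level is less than $n/2$. For each cell we can therefore fix $N=\lfloor n/2\rfloor$ *candidate* variables that are not on its path. We take $n\ge32$, so that $N\ge16$ and $\ln N\ge\frac12\ln n$.

*Step 2: A random target.* For each cell $u$, choose a candidate $i_u$ uniformly and independently. Let $Q^*$ be the tree obtained by replacing the subtree at $u$ by one test that computes $(-1)^{x_{i_u}}$. Each cell now has rank 1. A node above the cells keeps its rank, since either both of its children had rank 1 or one of them had rank at least 2. So $Q^*$ has rank at most $r$. Put
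$$\gamma_u=\frac12\sqrt{\frac p{tD(u)}}\le\frac12,\qquad W=\sum_u\gamma_uD(u)\ge c\,\frac{\Gamma_r(t)}{\sqrt t}.$$
Let $\varphi=\gamma_uQ^*$ on the cell $u$. Draw the values $f(x)\in\{-1,1\}$ independently, with means $\varphi(x)$.

*Step 3: The learner misses many cells.* Call a sample *noisy* if each label is drawn afresh with mean $\varphi(x)$. A sample of the random target can be simulated from a noisy sample, by reusing the first label whenever an instance repeats. So $h$ may be regarded as a randomized function of a noisy sample.

Fix $u$ and condition on the choices in the other cells. Compare the law of the noisy sample with the law in which the labels in $u$ are fair coins. For every value of $i_u$, the Kullback–Leibler divergence is at most
$$mD(u)\gamma_u^2=\tfrac p4\ln n\le\tfrac14\ln N .$$
This also bounds the mutual information between $i_u$ and the sample. By Fano's inequality, any estimate of $i_u$ is wrong with probability at least $1-\frac14-\ln2/\ln N\ge\frac12$.

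Estimate $i_u$ by the candidate $i$ for which $(-1)^{x_i}$ is closest to $h$ on $u$. Two distinct candidates disagree on a part of $u$ of mass at least $pD(u)$. So if the estimate is wrong, $h$ differs from $Q^*$ on a part of $u$ of mass at least $pD(u)/2$.

The sum of $\gamma_uD(u)$ over the cells with a wrong estimate lies in $[0,W]$ and has mean at least $W/2$. It is therefore at least $W/4$ with probability at least $1/3$. In that event
$$X:=\sum_xD(x)\,\varphi(x)\,\frac{Q^*(x)-h(x)}2\ \ge\ \frac{pW}8 .$$

*Step 4: From $\varphi$ to $f$.* We have
$$e(h)-e(Q^*)-X=\sum_xD(x)\,\big(f(x)-\varphi(x)\big)\,\frac{Q^*(x)-h(x)}2 .$$
Condition on all $i_u$, on the sample and on the learner's coins. This fixes $h$ and $X$. Every instance has mass at most $q^n$, so the sampled instances contribute at most $2mq^n\le2q^{n/2}$ in absolute value. The other terms are independent, have mean zero, and have total variance at most $\sum_xD(x)^2\le q^n$. By Chebyshev's inequality their sum is at most $2q^{n/2}$ in absolute value with probability at least $3/4$.

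Thus, with probability at least $1/4$,
$$e(h)-\mathrm{opt}_r\ge e(h)-e(Q^*)\ge pW/8-4q^{n/2}.$$
Since $W\ge c/\sqrt m\ge c\,q^{n/4}$, the right side is at least $pW/16$ when $n\ge C$. By averaging, some fixed $f$ has the same property. ■

**Corollary VI.1:** Let $r\ge1$ and $\lambda=(1+\sqrt q)/\sqrt p$.

a) For every $p$-smooth $D$ and every target, a sample of size
$$m\ge C\,\frac{\lambda^{2r}\ln n+\ln(1/\delta)}{\varepsilon^2}$$
suffices to find, with probability at least $1-\delta$, a tree of rank at most $r$ and error at most $\mathrm{opt}_r+\varepsilon$. The time is $m\,n^{O(r+\ln(1/\varepsilon))}$.

b) Let $D$ be as in Lemma III.4(b). If $\delta<1/4$, $\varepsilon\le c^r$ and $n\ge C\ln(1/\varepsilon)$, every learner that meets this error bound for all targets needs $\Omega(\lambda^{2r}\varepsilon^{-2}\ln n)$ examples.

For the uniform distribution, $\lambda^2=3+2\sqrt2$.

*Proof:* a) Combine Theorem VI.0(a), for $\mu=\varepsilon/3$, with Lemmas III.4(a) and IV.0(b).

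b) A learner can ignore surplus examples, so it suffices to rule out $m=\lceil c_1\lambda^{2r}\varepsilon^{-2}\ln n\rceil$ for a small constant $c_1$. If $c$ is small enough, then $t\ge p^{-H}$ with $H=\lceil4r/p\rceil$, and $m\le\varepsilon^{-O(1)}\ln n$. If $C$ is large enough, then $n\ge H$ and the hypotheses of Theorem VI.0(b) hold. By that theorem and Lemma III.4(b), the excess error is $\Omega(\lambda^r/\sqrt t)=\Omega(\varepsilon/\sqrt{c_1})$ with probability at least $1/4$. This exceeds $\varepsilon$ when $c_1$ is small. ■

## VII. Building the Tree Faster

We now suppose that the target has rank at most $k\ge1$, and we replace the first stage of Kim's method. Let $\omega$ be the exponent of matrix multiplication, and fix $\alpha$ with $\omega/3<\alpha<1$. Since $\omega<2.372$ (see [Dupont et al., 2026]), we may take $\alpha=0.791$. The bound $\omega\le9/4$ of a recent preprint [OpenAI, 2026] would allow any $\alpha>3/4$. In this section constants may also depend on $\alpha$, and time counts arithmetic operations.

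The algorithm keeps a small set $J$ of variables and tries to grow a tree on $J$. We show that each failure is explained by a term of width at most $k$ outside $J$. Correlations of degree at most $k$ then reveal a new variable of the target, although the tree being grown is much higher than $k$.

### 1. Finding correlations

This subsection adapts known tools. The first is the correlation search of Valiant [2015], in the faster form due to Karppa, Kaski and Kohonen [2018]. Their listing problem assumes that few pairs are correlated. We need only one pair and cannot make that assumption, so we include a proof. For $u,v\in\{-1,1\}^m$, let $\langle u,v\rangle=\frac1m\sum_iu_iv_i$.

**Lemma VII.0:** There is a constant $\nu\ge2$ and an algorithm with the following property. Its input is two lists of at most $N$ vectors in $\{-1,1\}^m$ and numbers $0<\tau,\beta\le1/2$. It returns either nothing or a pair, one vector from each list, with $|\langle u,v\rangle|\ge\tau^\nu$. If some pair has $|\langle u,v\rangle|\ge\tau$, it returns a pair with probability at least $1-\beta$. Its time is $N^{2\alpha}(m/\tau)^{O(1)}\ln(N/\beta)$.

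*Proof:* Choose $w>\omega$ and $\nu\ge2$ with $2w+2/(\nu-1)<6\alpha$. Let $g=\lceil N^{1/3}\rceil$, and divide each list into at most $g^2$ blocks of size at most $g$. Let $s$ be the least positive integer with $\tau^{2(\nu-1)s}\le1/(100g)$. Put $a=\tau^s$ and $M=\lceil100g/a^2\rceil$. Then $M/g=O(\tau^{-2}g^{1/(\nu-1)})$.

In one *trial*, draw two independent sequences of $M$ uniformly random $s$-tuples of coordinates. Multiplying the entries of a vector $u$ over each tuple gives two vectors $u',u''\in\{-1,1\}^M$. The quantities $\langle u',v'\rangle$ and $\langle u'',v''\rangle$ are independent, with mean $\langle u,v\rangle^s$ and variance at most $1/M$. Give every list entry an independent random sign $\zeta_u$. For each pair of blocks $I,I'$, compute
$$Z=\sum_{u\in I,\,v\in I'}\zeta_u\zeta_v\langle u',v'\rangle\langle u'',v''\rangle .$$

Suppose all pairs in $I\times I'$ have $|\langle u,v\rangle|<\tau^\nu$. Then $E[Z^2]\le g^2(\tau^{2\nu s}+1/M)^2\le a^4/2500$. So $|Z|\ge a^2/4$ has probability below $0.01$.

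Suppose instead that some pair $u,v$ has $|\langle u,v\rangle|\ge\tau$. By Chebyshev's inequality, both of its factors have absolute value at least $a/2$ with probability at least $0.92$. The average of $\zeta_u\zeta_vZ$ over the four values of $(\zeta_u,\zeta_v)$ is the product of these factors. So $|Z|\ge a^2/4$ has probability at least $0.92/4=0.23$.

Run $O(\ln(N/\beta))$ trials, and flag the block pairs with $|Z|\ge a^2/4$ in at least a tenth of them. With probability at least $1-\beta$, no block pair of the first kind is flagged and every one of the second kind is. Search one flagged block pair exhaustively, in time $O(g^2m)$.

It remains to bound the cost of a trial. Forming all $u',u''$ costs $O(NMs)$. For each block, the $M\times M$ matrix $\sum_{u\in I}\zeta_uu'(u'')^{T}$ is a matrix product of shape $M\times g\times M$, and costs $O((M/g)^2g^w)$. The numbers $M^2Z$ are the entrywise inner products of these matrices. Together they form one product of shape $g^2\times M^2\times g^2$, which costs $O((M/g)^2g^{2w})$. Since $w>2$ and $s=O(\ln 2g)$, the total is $O(\tau^{-4}g^{6\alpha})=O(\tau^{-4}N^{2\alpha})$. ■

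The second tool is boosting with clipped updates [Trevisan, Tulsiani and Vadhan, 2009; Feldman, 2010], with parities as weak hypotheses [Jackson, 1997].

**Lemma VII.1** *(Procedure Fit)*: Given a term $\rho$, a set $U$ of variables and $0<\tau,\beta\le1/2$, we can find a set $K\subseteq U$ with $|K|\le k\tau^{-O(1)}$ and a function $\psi$ of the variables in $K$, with values in $[-1,1]$. With probability at least $1-\beta$,
$$|E[\rho\,\sigma\,(f-\psi)]|\le\tau\quad\text{for every term }\sigma\text{ on }U\text{ with }|\sigma|\le k.\tag{3}$$
The procedure uses $k\tau^{-O(1)}\ln(n/\beta)$ examples and time $n^{\alpha k+O(1)}(2^k\tau^{-1}\ln(2/\beta))^{O(1)}$.

*Proof:* Let $\chi_R(x)=\prod_{i\in R}(-1)^{x_i}$. A term is an average of functions $\pm\chi_R$ on its variables. It therefore suffices to make $c_R=\frac12E[\rho(f-\psi)\chi_R]$ at most $\tau/2$ in absolute value for all $R\subseteq U$ with $|R|\le k$.

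Put $\xi=(\tau/4)^\nu$ and start with $\psi=0$. In each round draw a fresh sample, and give each example a random sign $z$ with mean $\rho(f-\psi)/2$. Take $O(\xi^{-2}k\ln(n/(\beta\xi)))$ examples per round. Then, except with total probability $\beta/2$, the sample mean of $z\chi_R$ is within $\xi/2$ of $c_R$ for every $R$ in each of the first $\xi^{-2}+1$ rounds.

Apply Lemma VII.0, with threshold $\tau/4$, to the sample vectors of $z\chi_{R_1}$ and $\chi_{R_2}$, where $R_1,R_2\subseteq U$, $|R_1|\le\lfloor k/2\rfloor$ and $|R_2|\le\lceil k/2\rceil$. Allow these searches a total failure probability of $\beta/2$.

If nothing is returned, then all $|c_R|\le\tau/2$, and we stop. Otherwise we obtain $R=R_1\triangle R_2$ and a sign $\zeta$ with $\zeta E[\rho(f-\psi)\chi_R]\ge\xi$. Replace $\psi$ by $\psi+\xi\zeta\chi_R$, clipped to $[-1,1]$. This lowers $E[\rho(f-\psi)^2]$ by at least $2\xi^2-\xi^2=\xi^2$. That quantity starts at no more than 1, so there are at most $\xi^{-2}$ updates. Let $K$ be the union of the sets $R$ used. ■

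### 2. Growing a tree on few variables

Put $B=2^k/\varepsilon$ and
$$d_0=d(k,\varepsilon/2),\quad\theta=\varepsilon2^{-d_0}/6,\quad\kappa=p^k\theta/4,\quad\tau=p^k\kappa,\quad d_1=d(k,\kappa/4).$$
Then $d_0,d_1=O(\ln B)$, and $1/\theta$, $1/\kappa$ and $1/\tau$ are $B^{O(1)}$.

For $b=\pm1$, let $w_b(\rho)=\Pr\{\rho(x)=1,\ f(x)\ne b\}$. One sample of size $B^{O(1)}\ln(n/\delta)$ gives estimates $\hat w_b$ that, with probability at least $1-\delta/3$, are within $\kappa/8$ for all terms of width at most $d_0+k$. We assume this event below. A term $\rho$ is *open* if $|\rho|<d_0$ and $\hat w_b(\rho)>2\theta$ for both values of $b$.

The next procedure is Find of Ehrenfeucht and Haussler [1989], confined to $J$ and given a tolerant stopping rule.

**Procedure Grow$(\rho,j)$**

Input: A term $\rho$ on $J$ and an integer $j\ge0$.

Output: A tree on $J$ of rank at most $j$, or failure.

1. If $\rho$ is not open, return a leaf whose label $b$ minimizes $\hat w_b(\rho)$.
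2. If $j=0$, fail.
3. For each literal $\ell$ on a variable of $J$ not in $\rho$, call Grow$(\rho\ell,j-1)$. At the first success, call Grow$(\rho\bar\ell,j)$. If that call also succeeds, return the tree that tests $\ell$ and has these two subtrees. If it fails, fail.
4. If no literal gave a success, fail.

A call with budget $j$ starts a chain of at most $d_0+1$ calls with that budget. Each of these makes at most $2|J|$ calls with budget $j-1$. So Grow$(\emptyset,k)$ makes at most $((d_0+1)(2|J|+1))^k$ calls. We say that their terms are *visited*.

**Lemma VII.2:** Let $U$ be the set of variables outside $J$.

a) If Grow$(\emptyset,k)$ succeeds, its tree has error at most $\varepsilon$.

b) If it fails, there are a visited open term $\rho$ and a term $\sigma$ on $U$, with $|\sigma|\le k$, such that $f|\rho\sigma$ is constant.

*Proof:* a) The tree has rank at most $k$, so its leaves at level $d_0$ have total mass at most $\varepsilon/2$ by Lemma III.3. There are at most $2^{d_0}$ other leaves, and each contributes at most $3\theta$ to the error.

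b) We maintain a failed call Grow$(\rho,j)$ and a term $\sigma$ on $U$ such that
$$\operatorname{rank}(f|\rho\sigma)\le j\qquad\text{and}\qquad|\sigma|+\operatorname{rank}(f|\rho\sigma)\le k .$$
Initially $\rho$ and $\sigma$ are empty and $j=k$. The term of a failed call is open, so we are done if $f|\rho\sigma$ is constant. Otherwise $j\ge1$, and the call failed at step 3 or step 4.

If it failed at step 3, pass to the failed call Grow$(\rho\bar\ell,j)$. Both inequalities persist.

If it failed at step 4, take a tree of least rank for $f|\rho\sigma$. Its root supplies a literal $\ell$, on an unfixed variable, with $\operatorname{rank}(f|\rho\sigma\ell)<\operatorname{rank}(f|\rho\sigma)$. If that variable is in $J$, pass to the failed call Grow$(\rho\ell,j-1)$. If it is in $U$, keep the call and replace $\sigma$ by $\sigma\ell$. Again both inequalities persist.

Each move fixes one more variable, so the process ends. ■

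As in the learning of juntas [Mossel, O'Donnell and Servedio, 2004], we respond to a failure by looking for a new relevant variable. When the variables are dependent, Fit may return irrelevant ones, and admitting them would make $J$ too large. We screen them as follows. For a term $\pi$ and a literal $\ell$ on a variable outside $\pi$, define
$$\mathrm{gain}_b(\pi,\ell)=p\,w_b(\pi)-w_b(\pi\ell).$$
Fix a tree of rank at most $k$ for $f$. Let $V^*$ be the set of variables it tests at levels less than $d_1$, so that $|V^*|<2^{d_1}$.

**Lemma VII.3:** a) If $\mathrm{gain}_b(\pi,\ell)\ge\kappa/2$, then the variable of $\ell$ is in $V^*$.

b) Let $\rho,\sigma$ be as in Lemma VII.2(b), and let $K,\psi$ satisfy (3). Then $\mathrm{gain}_b(\rho\pi,\ell)\ge\kappa$ for some $b$ and some term $\pi\ell$ on $K$ of width at most $k$.

*Proof:* a) The gain equals $E[\pi\cdot1_{f\ne b}\cdot(p-\ell)]$. Replace $f$ by its tree cut at level $d_1$. By Lemma III.3 this changes the expectation by at most $\kappa/4$. If the variable of $\ell$ is not in $V^*$, the new expectation is at most 0 by (1).

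b) Let $b$ be the value of $f$ on $\rho\sigma$, and let $\sigma'$ be the part of $\sigma$ on $K$. The function $G=\rho\sigma'(1-b\psi)$ is nonnegative and does not depend on the other variables of $\sigma$. By (1) and (3),
$$p^kE[G]\le E[\rho\sigma(1-b\psi)]=b\,E[\rho\sigma(f-\psi)]\le\tau .$$
So $E[G]\le\kappa$. Applying (3) to $\sigma'$ gives
$$2w_b(\rho\sigma')=E[\rho\sigma'(1-bf)]\le E[G]+\tau\le2\kappa .$$

On the other hand $w_b(\rho)>\theta$, because $\rho$ is open. Add the literals of $\sigma'$ to $\rho$ one at a time. If every step had gain less than $\kappa$, we would obtain
$$w_b(\rho\sigma')\ge p^k\theta-\kappa(1+p+p^2+\cdots)\ge2\kappa .$$
This contradicts $w_b(\rho\sigma')\le\kappa$. ■

### 3. The learning algorithm

**Procedure Build**

Input: Random examples of a target of rank at most $k$, and $\varepsilon,\delta$.

Output: A tree of rank at most $k$.

1. Set $J=\emptyset$.
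2. Run Grow$(\emptyset,k)$. If it succeeds, return its tree.
3. For every visited open term $\rho$, run Fit on $\rho$ and the variables outside $J$, obtaining a set $K_\rho$.
4. For every such $\rho$, every $b$, and every term $\pi\ell$ on $K_\rho$ of width at most $k$, estimate $\mathrm{gain}_b(\rho\pi,\ell)$ from $\hat w_b$. If the estimate is at least $3\kappa/4$, add the variable of $\ell$ to $J$.
5. Go to step 2.

**Theorem VII.4:** Let $D$ be $p$-smooth, let $f$ have rank at most $k$, let $1\le r\le k$, and put $B=2^k/\varepsilon$. From $B^{O(1)}\ln(n/\delta)$ random examples, and in time
$$n^{\alpha k+O(1)}\,B^{O(k)}\,\ln^{O(1)}(3/\delta),$$
we can find with probability at least $1-\delta$

a) a tree of rank at most $k$ with error at most $\varepsilon$, and

b) a tree of rank at most $r$ with error at most $\eta_{k,r}+\varepsilon$.

If $D$ is also a product distribution, then in additional time $n^{O(1)}B^{O(\ln B)}\ln(3/\delta)$ we can find

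c) a tree of rank at most $r$ with error at most $\mathrm{opt}_r+\varepsilon$.

*Proof:* a) The estimated gains are accurate to within $\kappa/4$. By Lemma VII.3(a), $J\subseteq V^*$ at all times. Suppose every call of Fit satisfies (3). Then Lemmas VII.2(b) and VII.3(b) show that every pass that fails at step 2 enlarges $J$. So Build stops within $2^{d_1}=B^{O(1)}$ passes, and Lemma VII.2(a) bounds the error of its tree $Q$.

Since $|J|\le B^{O(1)}$, each pass visits $B^{O(k)}$ terms. We can therefore take $\beta=\delta B^{-O(k)}$ in Fit and keep its total failure probability below $\delta/3$. Step 4 examines $B^{O(k)}$ terms, since each $|K_\rho|\le B^{O(1)}$. Lemma VII.1 now gives the time bound. A run that exceeds these bounds is aborted.

The calls of Fit in one pass can run side by side and share the sample of each round. That sample is independent of their current states, so the union bound is unaffected. The total sample size is therefore $B^{O(1)}\ln(n/\delta)$.

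b) By Lemma V.0, some pruning of $Q$ of rank at most $r$ has error at most $\eta_{k,r}+\varepsilon$. The tree $Q$ has $B^{O(1)}$ nodes, and hence at most $\exp(B^{O(1)})$ prunings. By Hoeffding's inequality, $B^{O(1)}\ln(3/\delta)$ fresh examples estimate all their errors to within $\varepsilon/2$, except with probability $\delta/6$. Lemma IV.0(a) then gives error at most $\eta_{k,r}+2\varepsilon$.

c) Let $T$ be an optimal tree of rank at most $r$. Then $\Pr\{T\ne Q\}\le\mathrm{opt}_r+\varepsilon$. The tree $Q$ depends only on $J$, and the other variables are independent of those in $J$. By averaging, we can fix the other variables in $T$ without increasing $\Pr\{T\ne Q\}$.

Cut the resulting tree at level $d(r,\varepsilon)=O(\ln B)$. This gives a tree on $J$ of rank at most $r$ and error at most $\mathrm{opt}_r+3\varepsilon$. There are at most $\exp(B^{O(1)})$ trees of this height on $J$. With a fresh sample as in (b), Lemma IV.0(b) finds one of rank at most $r$ and error at most $\mathrm{opt}_r+4\varepsilon$ in the stated time.

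Replacing $\varepsilon$ by $\varepsilon/4$ throughout completes the proof. ■

For fixed $k$, parts (a) and (b) run in time polynomial in $n$ and $1/\varepsilon$. For fixed $\delta$, their time is $n^{(\alpha+o(1))k+O(1)}$ whenever $2^k/\varepsilon=n^{o(1)}$.

## VIII. Summary and Conclusions

For every $p$-smooth distribution, the best excess error for trees of rank $r$ is of order $\Gamma_r(t)/\sqrt t$, where $t=m/\ln n$. This holds for sample sizes from $\ln n$ up to exponential in $n$. In Kim's setting it replaces a sample size exponential in $n$ by the optimal $\Theta((3+2\sqrt2)^r\varepsilon^{-2}\ln n)$. For a target of rank $k$, the exponent of $n$ in the running time falls from $2k$ to $0.791k+O(1)$, and the hypothesis is still a tree of the required rank.

The two results use different algorithms, and we do not know whether the optimal sample size can be attained with the smaller exponent. We also leave open whether Theorem VII.4(c) holds for dependent variables. Finally, our lower bound uses targets of unrestricted rank, so the optimal sample size as a function of both $k$ and $r$ remains to be found.
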